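# A Recovery Threshold for Flow Decomposition with Subpath Constraints on Random Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiassembly tools split a flow into few paths that contain given subpaths, hoping to obtain the paths that generated the flow. We prove when this succeeds on random instances. In our model, $k$ independent paths cross $n$ sites of a DAG, their weights are uniform in $\{1,\dots,W\}$, and error-free constraints cover every stretch of $L$ consecutive sites of every path.

For uniform paths in a chain of two-way sites, with $C\log n\le\log W\le k/C$ and $n\ge Ck\log W$ for a large constant $C$, the critical length is
$$L^*=2\log_2k-\log_2\log_2W.$$
If $L\ge L^*+3$, the ground truth is with high probability the unique minimum decomposition satisfying the constraints. If the constraints are just the stretches of length $L\le L^*-2$, every method fails with high probability. A constant number of sites further down, no method does appreciably better than random guessing.

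We also treat any DAG of bounded branching in which no choice of a path at a site has conditional probability above $p<1$. If $n\ge Ck$, $W\ge n^2$ and $L\ge2\log_{1/p}k+C$, a polynomial-time algorithm recovers the true paths with high probability, even when the flow values have inverse-polynomial relative errors.

**Keywords and phrases** Flow decomposition, subpath constraints, exact recovery, phase transition

## 1 Introduction

A flow obtained by adding up weighted paths usually has many decompositions, and in sequence assembly only one of them is wanted. Two devices help to single it out. One is parsimony: use as few paths as possible. The other is a set of *subpath constraints*, each of which must lie within some path. Williams, Tomescu and Mumey [16] combined the two in the *minimum flow decomposition with subpath constraints (MFDSC)* problem.

Their motivating question was how constraints affect accuracy. In their experiments, accuracy rose with the length of the constraints and fell with the number of true paths. They concluded that further gains would take more constraints or additional optimality criteria. We study this question mathematically. How long must the constraints be for the optimum to be the truth? Could another criterion succeed with shorter ones? Can the truth be found efficiently?

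**Biological setting.** The paths stand for transcripts or strains, and the *sites* for alternative exons or variable regions. Deep short-read sequencing gives the flow values, and $\log W$ measures their precision in bits. Long reads give the constraints. As in [16], a constraint says that a subpath occurs and carries no abundance.

**Related work.** Minimum flow decomposition is NP-hard [15] and fixed-parameter tractable [8]. With subpath constraints, feasibility can be decided in linear time [4], and the minimum can be found by a parameterized algorithm [16] or by integer programming [3]. The evidence in these papers that the optimum equals the truth is experimental. Safe paths [7] are guaranteed to be correct, but in general are only fragments.

Read-length thresholds for a single random genome were established in [11]. For mixtures, each of our two sources of information has been studied separately.

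- *Reads without abundances.* Every region shared by two sequences must be bridged by a read [12]. For $k=n^\alpha$ uniform binary sequences, this requires length at least $(1-o(1))(\log n+2\log k)$ [9].
- *Abundances without reads.* In a chain of sites this is blind source separation over a finite alphabet. The explicit recovery criterion of Behr and Munk [2] needs all $2^k$ subset sums of the weights to be distinct, so $W$ must be exponential in $k$.

Closest in spirit is the Shannon assembler of Kannan et al. [6], which has a recovery guarantee based on sparsest flows. The idea of resolving a repeat through differing abundances, used in our Lemma 8, appears there and in [13]. We know of no earlier result that determines the trade-off between constraint length and abundance precision.

**Contributions.** We first consider the chain of $n$ two-way sites with $k$ uniform paths and uniform weights in $\{1,\dots,W\}$, in the range
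$$C\log n\le\log W\le k/C,\qquad n\ge Ck\log W,\tag{1}$$
where $C$ is a large constant. Suppose the constraints are the length-$L$ stretches of the true paths, and let $L^*=\log(k^2/\log W)$.

- If $L\ge L^*+3$, the truth is the unique MFDSC optimum with high probability (Theorem 16).
- If $L\le L^*-2$, every method fails with high probability (Theorem 17).
- For each $\eta>0$ and $C$ large in terms of $\eta$, if $L\le L^*-\log C$, no method gets more than a $\frac12+\eta$ fraction of the path choices right in expectation (Theorem 19).

In this model, therefore, no other optimality criterion can save more than five sites of read length over MFDSC. Each extra site of read length halves the number of bits of abundance needed. Already with polynomially bounded weights, the flow removes the $\log n$ term that reads alone require, although the flow alone does little better than guessing.

Our second result holds in any DAG of bounded branching, for independent paths whose choices have conditional probability at most $p<1$. If $n\ge Ck$, $W\ge n^2$ and $L\ge2\log_{1/p}k+C$, then with high probability the truth is the unique optimum and is found in polynomial time (Theorem 13). In the chain, this is within $\log\log W+O(1)$ sites of the threshold.

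The main difficulty is that the weights are unknown and the constraints can leave exponentially many ways to connect the paths. Different connections give different linear systems for the weights. We expose the sites one at a time and show that the flow eliminates wrong explanations faster than new ones appear.

## 2 Preliminaries

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. An event holds *with high probability (w.h.p.)* if its probability tends to 1 as $n\to\infty$, uniformly over the other parameters. We always assume that $n$ is large.

▶ **Definition 1.** Let $G=(V,E)$ be a DAG with source $s$ and sink $t$, and let $f$ be a nonnegative integer flow on it. A *decomposition* is a list of $s$-$t$ paths with positive integer weights whose weighted sum is $f$. It *satisfies* a set $\mathcal R$ of paths if each member of $\mathcal R$ is a subpath of a path in the list.

▶ **Problem 2** (MFDSC [16]). Given $(G,f,\mathcal R)$, find a decomposition satisfying $\mathcal R$ with the fewest paths.

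▶ **Definition 3** (Sites). Cut a topological order of $G$ into intervals $V_1,\dots,V_n$, called *sites*. Let $E_j$ be the set of edges with tail in $V_1\cup\dots\cup V_j$ and head in $V_j\cup\dots\cup V_n$. The *letter* of an $s$-$t$ path $P$ at site $j$ is $P[j]=P\cap E_j$, viewed as a vector in $\{0,1\}^{E_j}$. The *branching* of $G$ is the largest number of letters that can follow a given letter.

The letters $P[a],\dots,P[b]$ together form a subpath. It begins at $s$ or before $V_a$, and ends at $t$ or after $V_b$. Hence another $s$-$t$ path contains it exactly when that path has the same letters at sites $a,\dots,b$.

▶ **Definition 4** (Random instance). A random $s$-$t$ path is *$p$-random* if, given its earlier letters, no value of its next letter has probability above $p$. The *ground truth* consists of independent $p$-random paths $P_1,\dots,P_k$, not necessarily identically distributed, and weights $w_1,\dots,w_k$. The weights are uniform in $[W]$, and independent of each other and of the paths. The flow is $f=\sum_iw_iP_i$.

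A *true window* is the subpath formed by $L$ consecutive letters of some $P_i$. The set $\mathcal R$ has *span* $L\le n$ if every constraint lies in some $P_i$ and every true window lies in some constraint.

For example, take any $k$ binary strings and flip each bit independently with probability $\delta\le\frac12$. The results are $(1-\delta)$-random. Note that span $L$ implies every smaller span, and that the true windows can be read off from $\mathcal R$.

▶ **Definition 5** (Contexts). For $L-1\le j\le n$, the *context* of a path at $j$ is its sequence of letters at the $L-1$ sites ending at $j$. For an interval $I$ of sites, let $D(I)$ be $k$ minus the number of distinct restrictions of the true paths to $I$. Write $D_j=D([j-L+2,j])$, and call $j$ *clean* if $D_j=0$. Let $N_j$ be the set of $i$ such that $P_i$ shares its context at $j$ with another true path. Then $|N_j|\le2D_j$.

We use Chernoff's bound in the following form. Let $Y$ be a sum of indicators whose probabilities, given the preceding ones, are bounded by numbers adding up to at most $\mu$. Then for $z\ge1$ and $x\ge\mu$,
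$$\mathbb E\,z^Y\le e^{(z-1)\mu},\qquad\Pr(Y\ge x)\le e^{-\mu}(e\mu/x)^x.\tag{2}$$

▶ **Lemma 6.** *The variable $D(I)$ satisfies (2) with $\mu=k^2p^{|I|}/2$, even conditioned on all letters before $I$.*

**Proof.** Expose the paths in order. Path $P_i$ repeats an earlier restriction with probability at most $(i-1)p^{|I|}$, and $D(I)$ counts the paths that do. ◀

▶ **Definition 7** (Rivals). A *rival* is a decomposition satisfying $\mathcal R$, with paths $Q_1,\dots,Q_{k'}$ and weights $u_1,\dots,u_{k'}$, where $k'\le k$. A pair $(i,h)$ is *forced* at $j$ if $P_i$ and $Q_h$ have the same context at $j$ and no other true or rival path has that context. The rival is *aligned* at $j$ if $k'=k$ and, after renumbering, $u=w$ and each $Q_i$ has the context of $P_i$ at $j$.

If $(i,h)$ is forced at $j$, only $Q_h$ can contain a window of $P_i$ that extends this context. So $Q_h$ and $P_i$ also agree on the letters just before and just after it.

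▶ **Lemma 8.** *Suppose that, for every $j$, distinct subsets of $N_j$ have distinct total weights. Then a rival that is aligned at some site is the ground truth.*

**Proof.** Let the rival be aligned at $j<n$. For $i\notin N_j$ the pair $(i,i)$ is forced, so $Q_i[j+1]=P_i[j+1]$. The flow values on $E_{j+1}$ then give
$$\sum_{i\in N_j}w_i\bigl(Q_i[j+1]-P_i[j+1]\bigr)=0.$$
The hypothesis, applied edge by edge, shows that every term vanishes. So the rival is aligned at $j+1$, with the same numbering. The same argument applies to the letter before the context, and induction in both directions completes the proof. ◀

## 3 Recovery in general DAGs

Throughout this section, $p<1$ and $\Delta\ge2$ are fixed and $G$ has branching at most $\Delta$. We choose $\varepsilon>0$ small in terms of $p$ and $\Delta$, and then $C$ large. We assume that $\mathcal R$ has span $L$ and
$$n\ge Ck,\qquad W\ge n^2,\qquad L\ge2\log_{1/p}k+C.\tag{3}$$
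By decreasing $L$ if necessary, we may assume $L\le\sqrt n$. The choice of $C$ gives $k\le\varepsilon n$, and $\mu\le\varepsilon/4$ in Lemma 6 for every $D_j$.

### 3.1 The minimum decomposition is the ground truth

▶ **Lemma 9.** *W.h.p. all of the following hold:*

1. *$\sum_jD_j\le\varepsilon n$;*
2. *$\sum_j2^{|N_j|}\le n^2$;*
3. *for every $j$, the total weights of distinct subsets of $N_j$ differ by more than $W/n^2$.*

**Proof.** Let $Y$ be the sum of $D_j$ over one residue class of $j$ modulo $L$. These contexts occupy disjoint sites, so Lemma 6 gives $\mathbb E2^Y\le e^{\varepsilon(n/L+1)/4}$. Hence $\Pr(Y\ge\varepsilon n/L)=e^{-\Omega(\sqrt n)}$, and a union bound over the classes proves item 1.

Next, $\mathbb E\sum_j3^{|N_j|}\le\sum_j\mathbb E9^{D_j}=O(n)$, so item 2 follows from Markov's inequality. Finally, a fixed nonzero vector $c\in\{0,\pm1\}^{N_j}$ has $|\sum c_iw_i|\le W/n^2$ with probability at most $3/n^2$. So item 3 fails with probability $O(1/n)$. ◀

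▶ **Lemma 10.** *W.h.p. the ground truth is the only rival.*

**Proof.** By Lemmas 8 and 9, it suffices to show that every rival is aligned somewhere. Fix $w$ and expose the true paths site by site. Let $j_0$ be the first clean site. A rival contains all $k$ true contexts at $j_0$, so it has exactly $k$ paths, and we number them accordingly.

A *candidate* at $j\ge j_0$ extends these $k$ contexts along paths of $G$ up to site $j$, so as to contain all true windows ending at $j_0+1,\dots,j$. Let $U\subseteq\mathbb R^k$ be the affine space of weight vectors with which it reproduces $f$ on $E_{j_0+1},\dots,E_j$. The candidate is *live* if there is a *witness* $u\in U$ with which it is aligned at no clean site in $[j_0,j]$. Prefixes of live candidates are live. Let
$$\Phi_j=\sum_{\text{live candidates at }j}2^{\dim U}.$$
Then $\Phi_{j_0}\le2^k$, and a rival that is never aligned gives $\Phi_n\ge1$.

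There are $k-D_j$ distinct true contexts at $j$, and a candidate contains them all. At most $D_j$ of them are shared by true paths, and at most $D_j$ by candidate paths. So at least $k-3D_j$ pairs are forced, and $\Phi_{j+1}\le\Delta^{3D_j}\Phi_j$.

If $j$ is clean, every $i$ is in a forced pair $(i,h(i))$, and each candidate has one extension. Choose a witness $u$ for each live candidate before exposing site $j+1$. The witness remains in $U$ only if
$$\sum_i(u_{h(i)}-w_i)P_i[j+1]=0.$$
Some coefficient is nonzero. Given the other paths, at most one letter of the corresponding path satisfies the equation, so it holds with probability at most $p$. Otherwise $U$ loses a dimension or becomes empty.

Put $\theta=(1+p)/2$. Whether or not $j$ is clean, we have shown that
$$\mathbb E[\Phi_{j+1}\mid\text{sites }1,\dots,j]\le\theta\,(\Delta^3/\theta)^{D_j}\,\Phi_j.$$
Dividing $\Phi_j$ by the product of these factors gives a nonnegative supermartingale. If $\sum_jD_j\le\varepsilon n$, then $j_0\le n/2$. By Markov's inequality,
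$$\Pr\Bigl(\Phi_n\ge1\text{ and }\sum_jD_j\le\varepsilon n\Bigr)\le2^{\varepsilon n}\,\theta^{n/2}\,(\Delta^3/\theta)^{\varepsilon n},$$
which is $o(1)$ for small $\varepsilon$. ◀

### 3.2 A polynomial-time algorithm

The algorithm receives $G$ with its sites, $\mathcal R$, $L$, a tolerance $\sigma\le W/n^{13}$, and values $\tilde f$ with $|\tilde f(e)-f(e)|\le\sigma$ for all $e$. Problem 2 is the case $\sigma=0$.

Form a graph whose nodes are the distinct true contexts at each site. Each distinct true window ending at $j$ is an arc from its context at $j-1$ to its context at $j$. Let $\mathcal Z$ be the polytope of nonnegative arc values $z$ that are conserved at internal nodes and satisfy
$$\Bigl|\sum_{\omega\text{ ending at }j,\ e\in\omega[j]}z(\omega)-\tilde f(e)\Bigr|\le\sigma\qquad(L\le j\le n,\ e\in E_j).$$
The ground truth gives a point $z^*\in\mathcal Z$. The *throughput* of a context is the total value entering it. The algorithm has three steps.

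1. Use linear programming to find the range of each throughput over $\mathcal Z$. Among the sites $j\ge L$ with the most contexts, choose one whose widest range is smallest. Start one path at each context there, and let $\hat w_i$ be its throughput at any one point of $\mathcal Z$.
2. Extend the paths forward. From site $j$, a path with $i\notin N_j$ follows its unique window. For each $e\in E_{j+1}$, try all subsets of $N_j$ as the remaining users of $e$, and keep the one that best fits $\tilde f(e)$ under $\hat w$. Extend backward in the same way. Abort if $2^{|N_j|}>n^2$ at any site.
3. If $\sigma=0$, solve $\sum_iw_iP_i=f$ for the weights.

The polytope need not be small in every direction. We show that it is small at one clean site. To do so we use the covariance recursion of the Kalman filter [5], with a log-determinant potential as in [1].

Let $\Lambda=n^{26}$, and let $\Pi_j$ be the coordinate projection onto $N_j$. Define $k\times k$ positive definite matrices by
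$$A_L=\Lambda I,\qquad B_j=A_j+\Lambda\Pi_j,\qquad A_{j+1}^{-1}=B_j^{-1}+a_{j+1}a_{j+1}^{\mathsf T}.$$
Here $a_{j+1}$ maximizes $a^{\mathsf T}B_ja$ among the vectors $a=(P_i[j+1](e))_{i\in[k]}$ with $e\in E_{j+1}$. Thus $A_j$ depends only on the first $j$ sites.

▶ **Lemma 11.** *W.h.p. some clean site $j\ge L$ has $\|A_j\|\le\sqrt\Lambda$.*

**Proof.** Since $B_j^{-1}\preceq A_j^{-1}$, we have $A_j^{-1}\preceq(1+nk)I\preceq n^2I$ for all $j$. Consequently $\det A_n\ge\Lambda^{-k}$, and
$$\frac{\det B_j}{\det A_j}\le(1+\Lambda n^2)^{|N_j|}\le\Lambda^{4D_j},\qquad\frac{\det A_{j+1}}{\det B_j}=\frac1{1+a_{j+1}^{\mathsf T}B_ja_{j+1}}.$$

Let $v$ be a unit top eigenvector of $A_j$. Call $j$ *informative* if some coordinate of $\sum_iv_iP_i[j+1]$ has absolute value at least $1/(2\sqrt k)$. Choose $i$ with $|v_i|\ge1/\sqrt k$ and condition on the other paths. Two different values of $P_i[j+1]$ give sums that differ by $|v_i|$ in some coordinate, so at most one value leaves $j$ uninformative. Hence $j$ is informative with conditional probability at least $1-p$, and w.h.p. at least $(1-p)n/2$ sites are informative.

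If $j$ is informative and $\|A_j\|>\sqrt\Lambda$, then $a_{j+1}^{\mathsf T}B_ja_{j+1}\ge\sqrt\Lambda/(4k)\ge\Lambda^{1/4}$. Suppose that $\|A_j\|>\sqrt\Lambda$ at every clean site. By Lemma 9,
$$-k\le\log_\Lambda\det A_n\le k+4\varepsilon n-\tfrac14\bigl((1-p)n/2-\varepsilon n\bigr).$$
Since $k\le\varepsilon n$, this is impossible for $\varepsilon<(1-p)/50$. ◀

▶ **Lemma 12.** *Suppose $j$ is clean and $\|A_j\|\le\sqrt\Lambda$. Then at every point of $\mathcal Z$, the throughput of the context of $P_i$ at $j$ is within $W/n^4$ of $w_i$. Moreover, the true paths are linearly independent.*

**Proof.** Consider any vectors $\zeta^L,\dots,\zeta^n\in\mathbb R^k$ such that $\zeta^{\tau+1}-\zeta^\tau$ is supported on $N_\tau$. Put $q_\tau=(\zeta^\tau)^{\mathsf T}A_\tau^{-1}\zeta^\tau$. The identity $x^{\mathsf T}A^{-1}x=\max_v(2v^{\mathsf T}x-v^{\mathsf T}Av)$ shows that, for $y$ supported on $N_\tau$,
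$$(x+y)^{\mathsf T}B_\tau^{-1}(x+y)\le x^{\mathsf T}A_\tau^{-1}x+\|y\|^2/\Lambda.$$
Therefore
$$q_{\tau+1}\le q_\tau+\|\zeta^{\tau+1}-\zeta^\tau\|^2/\Lambda+(a_{\tau+1}^{\mathsf T}\zeta^{\tau+1})^2.\tag{4}$$

Given $z\in\mathcal Z$, let $\zeta_i^\tau$ be the value of $z-z^*$ on the window of $P_i$ ending at $\tau$, divided by the number of true paths having that window. For $i\notin N_\tau$, conservation gives $\zeta_i^{\tau+1}=\zeta_i^\tau$. The inequalities defining $\mathcal Z$ give $|a_\tau^{\mathsf T}\zeta^\tau|\le2\sigma$ and $|\zeta_i^\tau|\le3kW$. By (4),
$$q_j\le n\,(36k^3W^2/\Lambda+4\sigma^2)\le40n^4W^2/\Lambda.$$
Hence $\|\zeta^j\|^2\le\sqrt\Lambda\,q_j\le W^2/n^8$. Since $j$ is clean, $\zeta_i^j$ is the throughput minus $w_i$.

For the last claim, suppose $\sum_i\zeta_iP_i=0$ and apply (4) to the constant sequence $\zeta$. Then $\|\zeta\|^2\le\sqrt\Lambda\,q_j\le\sqrt\Lambda\,q_L=\|\zeta\|^2/\sqrt\Lambda$, so $\zeta=0$. ◀

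▶ **Theorem 13.** *For every $p<1$ and $\Delta$ there is a constant $C$ with the following property. Consider a random instance on a DAG with $n$ sites and branching at most $\Delta$, with constraints of span $L$, satisfying (3). W.h.p. the ground truth is the unique optimal MFDSC solution, and the algorithm above finds it in polynomial time. The algorithm still finds $P_1,\dots,P_k$ if the flow values have arbitrary errors of at most a given $\sigma\le W/n^{13}$.*

**Proof.** Uniqueness is Lemma 10. By Lemmas 11 and 12, step 1 chooses a clean site and obtains $|\hat w_i-w_i|\le2W/n^4$ for all $i$.

In step 2, assume inductively that the current contexts are correct. Using $\hat w$ and $\tilde f$ in place of $w$ and $f$ changes the misfit of any subset by at most $2kW/n^4+\sigma<W/(2n^2)$. By Lemma 9, the correct subset fits best and the algorithm does not abort. Step 3 has a unique solution by Lemma 12. All steps take polynomial time. ◀

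## 4 The threshold in a chain

In the *chain*, each site consists of an entry vertex, two alternative middle vertices and an exit vertex. Each exit is joined to the next entry. Paths are thus strings in $\{0,1\}^n$, and we now write letters as bits. The true paths are uniform. The flow amounts to the total weight and the $n$ numbers $\sum_iw_iP_i[j]$.

Throughout this section we assume (1) with $C$ sufficiently large, and we write
$$b=\log W,\qquad L^*=\log(k^2/b).$$

### 4.1 MFDSC succeeds above the threshold

We may take $L=\lceil L^*+3\rceil$, so that $k^22^{-L}\le b/8$. A typical site now has $\Theta(b)$ shared contexts, so we cannot rely on clean sites. Instead, the freedom of the unforced rival paths will be offset exactly by the randomness of the unforced true paths.

For a given rival, let $M_j\supseteq N_j$ be the set of $i$ that are in no forced pair at $j$. Call $M\subseteq[k]$ *generic* if $\sum_{i\in M}c_iw_i\ne0$ for every nonzero $c\in\{0,\pm1,\pm2\}^M$.

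▶ **Lemma 14.** *W.h.p. every $N_j$ is generic, and for every rival and every $j$ with $L-1\le j\le n-L$, the set $M_j$ is generic.*

**Proof.** Put
$$\varepsilon=b/k\le1/C,\qquad a=\lceil\tfrac13\log(1/\varepsilon)\rceil\le L-2,\qquad H=\frac b{20\log(1/\varepsilon)}.$$
We first show that $|M_j\setminus N_j|\le H$ for all rivals.

Let $I$ be the interval of $L-1-a$ sites common to the contexts at $j$ and $j+a$. Partition the true paths into classes by their letters on $I$. Let $T$ be the number of paths in classes of size at least three. Let $S$ be the number of two-path classes whose members share their contexts at both $j$ and $j+a$. Call the remaining classes *simple*.

A simple class of size $c$ has $c$ distinct contexts at $j$ or at $j+a$. So at least $c$ rival paths match it on $I$. The simple classes have total size $k-T-2S$, and there are at most $k$ rival paths. Hence all but at most $T+2S$ simple classes are matched by exactly $c$ rival paths. If such a class contains some $i\notin N_j$, its $c$ contexts at $j$ are distinct and each belongs to exactly one rival path, so $i$ is forced. It follows that
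$$|M_j\setminus N_j|\le(T+2S)+2(T+2S)=3T+6S.$$

We bound $S$ and $T$, which depend only on the true paths. The variable $S$ is at most $D(I')$ for an interval $I'$ of $L-1+a$ sites, and Lemma 6 applies to $D(I')$ with $\mu\le b\varepsilon^{1/3}$.

For $T$, expose the paths in order, and let $T'$ count those that join a class already having two or more members. Then $T\le3T'$. The number of such classes is at most $D(I)$. By Lemma 6, $D(I)\le b\varepsilon^{-1/3}$ except with probability $e^{-\Omega(b)}$. Stop counting if the number of such classes exceeds this bound. The stopped count satisfies (2) with
$$\mu=k\cdot b\varepsilon^{-1/3}\cdot2^{a+1-L}\le b\varepsilon^{1/3}.$$

For small $\varepsilon$, (2) now shows that $S$ and the stopped count each exceed $H/15$ with probability at most
$$\bigl(300e\,\varepsilon^{1/3}\log(1/\varepsilon)\bigr)^{H/15}\le\varepsilon^{H/60}=2^{-b/1200}.$$
Otherwise $3T+6S\le H$. Lemma 6 with $\mu=b/8$ also gives $|N_j|\le2D_j\le b/3$, except with probability $e^{-\Omega(b)}$. Since $b\ge C\log n$, w.h.p. these bounds hold for all $j$.

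Now expose the weights. Consider the vectors with entries in $\{0,\pm1,\pm2\}$ supported on some $N_j$ together with at most $H$ other indices. Their number is at most
$$n\cdot5^{b/3}\cdot(5ek/H)^H\le n\cdot2^{0.78b}\cdot2^{0.1b}.$$
Each nonzero one is orthogonal to $w$ with probability at most $2^{-b}$. A union bound completes the proof. ◀

For the next lemma, fix $w$ and positive integers $u_1,\dots,u_{k'}$ with $k'\le k$. A *candidate* at $j\ge L-1$ now means a list of $k'$ strings of length $j$ that contains all true windows ending by site $j$ and satisfies
$$\sum_hu_hQ_h[\tau]=\sum_iw_iP_i[\tau]\qquad(\tau\le j).$$
Forced pairs, alignment and $M_j$ are defined as for rivals.

▶ **Lemma 15.** *Condition on the first $j$ sites. If a candidate at $j$ is not aligned at $j$ and its set $M_j$ is generic, then its expected number of extensions to a candidate at $j+1$ is at most $3/4$.*

**Proof.** Write $M=M_j$, and let $M'$ index the unforced candidate paths. Then $|M'|=|M|+k'-k$. The bits $x_i=P_i[j+1]$ are independent and fair. Forced paths copy their partners, so an extension is specified by a vector $y\in\{0,1\}^{M'}$ with
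$$\sum_{(i,h)\text{ forced}}(u_h-w_i)x_i+\sum_{h\in M'}u_hy_h=\sum_{i\in M}w_ix_i.\tag{5}$$
By genericity, the right side is uniform on the set $\Sigma$ of the $2^{|M|}$ subset sums of $(w_i)_{i\in M}$. Let $\mathcal A$ be the list of coefficients on the left side, and let $Z$ be the sum of a uniformly random sublist of $\mathcal A$. Summing the probability of (5) over $y$ bounds the expected number of extensions by
$$2^{k'-k}\Pr(Z\in\Sigma).$$

Suppose this exceeds $3/4$. Then $k'=k$. For each entry $\alpha$ of $\mathcal A$, some sum $z$ of other entries has both $z$ and $z+\alpha$ in $\Sigma$. So $\alpha=\sum_{i\in M}c_i(\alpha)w_i$ for a vector $c(\alpha)\in\{0,\pm1\}^M$, which is unique by genericity.

Likewise, for any two entries $\alpha,\alpha'$ of the list, there is a $z$ such that $z$, $z+\alpha$, $z+\alpha'$ and $z+\alpha+\alpha'$ all lie in $\Sigma$. By uniqueness, the $0/1$ vectors representing these four sums have the form $v$, $v+c(\alpha)$, $v+c(\alpha')$ and $v+c(\alpha)+c(\alpha')$. A coordinate in the support of both $c(\alpha)$ and $c(\alpha')$ would take three different values. So the supports are disjoint.

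The $|M|$ entries $u_h$ with $h\in M'$ are positive, so their supports are nonempty and disjoint subsets of $M$. These supports are therefore singletons that exhaust $M$. Thus these $u_h$ are a permutation of $(w_i)_{i\in M}$, and $u_h=w_i$ for every forced pair.

Renumber so that $u=w$ and the forced pairs have the form $(i,i)$. At each site $\tau$ of the context at $j$, the flow equation reduces to $\sum_{i\in M}w_i(Q_i[\tau]-P_i[\tau])=0$. By genericity, $Q_i[\tau]=P_i[\tau]$ for all $i$. So the candidate is aligned at $j$, a contradiction. ◀

▶ **Theorem 16.** *There is an absolute constant $C$ with the following property. In the chain with uniform paths, if (1) holds and the constraints have span $L\ge L^*+3$, then w.h.p. the ground truth is the unique optimal MFDSC solution.*

**Proof.** Call a candidate at $j$ *live* if, at every $\tau\in[L-1,j]$, it is not aligned and $M_\tau$ is generic. Fix $w$. The weight list of a rival has at most $(kW+1)^k$ possible values, and each has at most $2^{kL}$ candidates at $L-1$. By Lemma 15, the expected number of live candidates at $n-L$, over all weight lists, is at most
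$$(kW+1)^k\,2^{kL}\,(3/4)^{n-2L}\le2^{3kb}(3/4)^{n/2}=o(1).$$
On the event of Lemma 14, a rival that is never aligned would give such a candidate. So w.h.p. every rival is aligned somewhere, and Lemma 8 applies. ◀

### 4.2 Every method fails below the threshold

An *estimator* is any procedure, possibly randomized and with unlimited running time, that receives $f$ and the true windows of length $L$. Longer windows determine shorter ones, so in a lower bound we may increase $L$. By averaging, we may take the estimator to be deterministic.

Both proofs exchange the continuations of paths that share a context, an operation familiar from string reconstruction [14, 9]. They also use the fact that, given $w$, there are at most $(kW+1)^n$ possible flows, and by (1),
$$k!\,(kW+1)^n\le2^{1.1nb}.\tag{6}$$

▶ **Theorem 17.** *There is an absolute constant $C$ with the following property. In the chain with uniform paths, if (1) holds and $L\le L^*-2$, then every estimator outputs the true paths with probability $o(1)$, even if it is told $k$ and $w$.*

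**Proof.** Take $L=\lfloor L^*-2\rfloor$, so that $4b\le k^22^{-L}<8b$. For $L-1\le j<n$, let $s_j$ be the number of true contexts at $j$ that are followed by both letters. Counting only the contexts held by exactly two paths gives
$$\mathbb Es_j\ge2^{L-1}k(k-1)4^{-L}(1-2^{1-L})^{k-2}\ge1.9b.$$
Changing one path changes $s_j$ by at most 1, so $\operatorname{Var}s_j\le k$ by the Efron–Stein inequality. Terms at distance at least $L$ are independent, so $\operatorname{Var}\sum_js_j\le2nLk=o(n^2b^2)$. Hence $\sum_js_j\ge1.5nb$ w.h.p.

Reveal $w$ and the multiset of true windows at each position, which determines every $s_j$. All $k$-tuples of strings with these multisets are equally likely, and there are at least $2^{\sum_js_j}$ of them. Indeed, we can build a tuple from left to right, choosing at each context which of its paths receive the prescribed number of ones. There are at least two choices whenever both letters occur.

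Given what was revealed, the output depends only on the flow, and each output is correct for at most $k!$ tuples. By (6), the success probability is at most $2^{1.1nb-1.5nb}+o(1)$. ◀

We now rule out approximate recovery. The *agreement* of $k$ output strings with the truth is the fraction of the $kn$ letters that are correct, under the best matching of outputs to true paths. Random guessing achieves $\frac12$.

Take $L=\lfloor L^*-\log C\rfloor$ and put $\gamma=k2^{-L}$. Then $Cb/k\le\gamma\le2$.

Let $X$ be a uniform binary $k\times n$ matrix. A *walker* sits on a row of $X$. At step $j$, for $L-1\le j<n$, it moves to a uniformly random row with the same context at $j$, possibly its own. It then reads that row's letter at site $j+1$.

We can move $k$ walkers at once, one per row, by applying at each step an independent uniform permutation to each group of rows with a common context. Start them at any step, and let each keep the earlier letters of its starting row. They spell a *shuffled* matrix with the same windows as $X$. This matrix is again uniform, since the permutation applied to each column is chosen before that column is exposed.

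Fix an integer $r\ge2$. Put $m=\lceil r^2/\gamma\rceil$ and $B=r^2m\le2r^4/\gamma$.

▶ **Lemma 18.** *Start a walker at a given row and step, and let $rm<q\le B$. Let $\frac12+\beta$ be the probability, given $X$, that it reads 1 at its $q$-th step. Then*
$$4\,\mathbb E\beta^2\le2/r+(3/4)^r+4r^4/k.$$

**Proof.** Run two walkers from the same start with independent moves. If they read $y$ and $y'$ at their $q$-th step, then $4\mathbb E\beta^2=\mathbb E(-1)^{y+y'}$. Walkers on different rows read independent fair bits. So this expectation is at most the probability that their contexts agree at that step.

We first bound the probability that they read equal letters throughout the first $rm$ steps. The first walker spells a row of a uniform shuffled matrix. In an interval of $m$ steps, count the pairs (other row, step) where the other row has the walker's context but a different next letter. The mean is $(k-1)m2^{-L}\ge r^2/2$. Any two of these events are independent or mutually exclusive, so the variance is at most the mean. By Chebyshev's inequality, the count is zero with probability at most $2/r^2$.

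Thus, except with probability $2/r$, the first walker's context is shared by several rows in at least $r$ of the first $rm$ steps. At each such step, walkers that have not yet read different letters do so with conditional probability at least $\frac14$. This gives the first two terms.

Once they have read different letters, their contexts can agree again only after $L-1$ consecutive steps in which they read equal letters from different rows. Within $B$ steps, this has probability at most $B2^{1-L}\le4r^4/k$. ◀

▶ **Theorem 19.** *For every $\eta>0$ there is a constant $C$ with the following property. In the chain with uniform paths, if (1) holds, $n$ is large and $L\le L^*-\log C$, then every estimator has expected agreement at most $\frac12+\eta$, even if it is told $k$ and $w$.*

**Proof.** Let the ground truth be the matrix $X'$ obtained by shuffling $X$ from the first step. Reveal $X$ and $w$. By (6), the output of the estimator, with its rows in any order, is then one of at most $e^{nb}$ matrices $Z$.

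Cut the steps into blocks of length $B$, and discard the $L+B=o(n)$ or fewer leftover sites. Fix $X$ and $Z$, and let $Y_h$ count the letters in block $h$ on which $Z$ and $X'$ agree. Given the earlier blocks, one walker enters block $h$ on each row. Therefore
$$\mathbb E[Y_h\mid X,\text{ earlier blocks}]\le kB/2+\sum|\beta|,$$
where the sum is over all starting rows and all steps of the block. This bound does not depend on $Z$. The first $rm$ steps are a $1/r$ fraction of the block, and Lemma 18 covers the rest. So for $r$ large in terms of $\eta$, and $n$ large, the expectation of $\sum|\beta|$ is at most $\eta kB/3$.

It remains to bound the deviation
$$F_Z=\sum_h\bigl(Y_h-\mathbb E[Y_h\mid X,\text{ earlier blocks}]\bigr).$$
Changing the permutation of one group of $g$ rows within a block reroutes at most $g$ walkers, so it changes that block's $Y_h$ by at most $gB$. Let $\Gamma$ be the sum of $g^2$ over all steps and all groups with $g\ge2$. The bounded differences inequality [10] states that a function of independent variables with differences $c_i$ has centered moment generating function at most $\exp(\theta^2\sum c_i^2/8)$. Applied block by block, it gives
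$$\mathbb E[e^{\theta F_Z}\mid X]\le e^{\theta^2B^2\Gamma/8}\qquad(\theta>0).$$
Summing over the at most $e^{nb}$ matrices and optimizing $\theta$ yields
$$\mathbb E[\max_ZF_Z\mid X,w]\le B\sqrt{\Gamma nb/2}.$$

Since $g^2\le2g(g-1)$ for $g\ge2$, we have $\mathbb E\Gamma\le2nk^22^{1-L}=4nk\gamma$. Using $B\le2r^4/\gamma$ and $k\gamma\ge Cb$, we obtain
$$\frac{\mathbb E\max_ZF_Z}{kn}\le B\sqrt{2\gamma b/k}\le\frac{3r^4}{\sqrt C}.$$
For large $C$ this is at most $\eta/3$. The expected agreement is thus at most $\frac12+\frac{2\eta}3+o(1)$. ◀

## 5 Discussion

In the random chain, within the range (1), recovery is governed by the single quantity $2^L\log W/k^2$. When it is a small constant, no method does much better than guessing. When it is at least 8, the minimum decomposition with subpath constraints is exactly the ground truth. In this model, parsimony is therefore nearly the best possible criterion, and substantial gains must come from longer reads or more precise abundances.

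The results are asymptotic and the constant $C$ is large, so they give no numerical predictions for genes with ten transcripts. They also assume independent paths and error-free constraints that cover every window. The lower bounds allow the estimator to know how many paths share a window, but not the abundance of that window.

Three questions remain open. The first is whether polynomial time is possible in the last $\log\log W+O(1)$ sites above the threshold. The second is how the threshold changes when some windows are missing. The third is what replaces it when the paths are related by a phylogeny, as viral strains are.
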